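# Strong Equivalence in ASP(𝒜𝒞): A Short Proof with Finite Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter and Kiesel showed that programs with algebraic constraints are strongly equivalent iff they have the same Here-and-There (HT) models. Their proof adds a possibly infinite context that encodes a countermodel. A second construction, with quadratically many auxiliary predicates, is needed to keep the context finite. We replace both by one three-step argument, in which the context is read off a single violated rule instance. This context has no auxiliary predicates and is finite for finite programs. We assume that contexts may use the Boolean semiring and that a constraint with undefined value is not satisfied. If the integers are available as well, safe contexts suffice for safe programs.

## 1 Introduction

Answer Set Programming (ASP) is non-monotonic, so two programs with the same answer sets may behave differently once further rules, a *context*, are added. Programs that no context separates are *strongly equivalent*. Lifschitz et al. (2001) showed that for propositional programs this is equivalence in HT Logic.

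Eiter and Kiesel (2020) introduced ASP(𝒜𝒞), whose rules contain constraints over semirings, and carried the characterisation over to it (their Theorem 20). This is the result we reprove. Their paper gives two arguments. The first follows Lifschitz et al. and writes a countermodel $(H,T)$ into the context atom by atom, which may take infinitely many rules. The second, in their appendix, guesses this description with auxiliary predicates in order to obtain a finite context. They point out that the first-order proof of Lifschitz et al. (2007) has no evident counterpart for their rules.

We observe that the countermodel need not be described at all. It violates some rule instance, and it is enough to

> assert the positive body of this instance, and let its head switch on a free choice of all atoms.

The countermodel survives this addition, as it falsifies the head. A program containing the rule derives the head, and is then left with total models only.

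Under the two assumptions in the abstract, our contributions are as follows:

- We prove the characterisation for arbitrary programs and its finite form by the same argument. The finite form no longer needs the hypothesis that auxiliary predicates exist (Section 3).
- We show that safe contexts suffice for safe programs when $\mathbb Z$ is available. We also treat other conventions on undefined values and admissible contexts; there, our finite contexts do use auxiliary predicates (Section 4).
- As a supplement, we obtain the undecidability of satisfiability and strong equivalence from one safe fact over $\mathbb Z$ (Section 5).

The proof of the characterisation uses only the definitions.

## 2 Preliminaries

We recall the semantics of Eiter and Kiesel (2020) in the form we need. Fix a semiring signature whose semirings include the Boolean semiring $\mathbb B$. Domain elements serve as constants. An *HT-interpretation* is a pair $(H,T)$ of sets of ground atoms with $H\subseteq T$. It is *total* if $H=T$.

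A weighted formula $\alpha$ over a semiring $\mathcal R$ has a value $[\![\alpha]\!](H,T)$ at the here-world. Its value at the there-world is $[\![\alpha]\!](T,T)$, so we can dispense with pointed interpretations. The value depends only on the atoms whose predicates occur in $\alpha$.

A ground atom $a$ has value one if $a\in H$, and $\neg\neg a$ has value one if $a\in T$; otherwise these values are zero. The connectives $+,*,-$ are the operations of $\mathcal R$. Variables left in $\alpha$ are summed over, and a sum with infinitely many non-zero terms is undefined.

**Definition 1 (Conditions).** A *condition* is a ground atom $a$ or an algebraic constraint $k\sim_{\mathcal R}\alpha$, where $k$ is a semiring value and $\sim$ is a comparison. We let

- $(H,T)\models a$ iff $a\in H$;
- $(H,T)\models k\sim_{\mathcal R}\alpha$ iff, for both $J\in\{H,T\}$, the value $v=[\![\alpha]\!](J,T)$ is defined and $k\sim v$.

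**Definition 2 (Rules, HT-Models).** A *program* is a set of rules
$$h\leftarrow b_1,\dots,b_m,\neg c_1,\dots,\neg c_l$$
built from atoms and algebraic constraints. A variable of a rule is *local* if it occurs in weighted formulas only, and *global* otherwise. An *instance* of a rule replaces each global variable by an element of its range, so that $h$, the $b_i$ and the $c_j$ become conditions. The pair $(H,T)$ satisfies the instance if, for both $J\in\{H,T\}$,
$$(J,T)\models b_i\text{ for all } i\ \text{ and }\ (T,T)\not\models c_j\text{ for all } j\quad\Longrightarrow\quad (J,T)\models h. \tag{1}$$
It is an *HT-model* of a program $\Pi$, written $(H,T)\models\Pi$, if it satisfies all instances of the rules of $\Pi$.

The clauses for $J=T$ do not mention $H$. Hence we have *persistence*: a condition, instance or program satisfied by $(H,T)$ is satisfied by $(T,T)$. In particular, a fact $b\leftarrow$ is satisfied exactly when the condition $b$ is.

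**Definition 3 (Equilibrium Model, Strong Equivalence).** $T$ is an *equilibrium model* of $\Pi$, written $T\in EQ(\Pi)$, if $(T,T)\models\Pi$ and $(H,T)\not\models\Pi$ for all $H\subsetneq T$. Programs $\Pi_1,\Pi_2$ are *strongly equivalent* if $EQ(\Pi_1\cup\Delta)=EQ(\Pi_2\cup\Delta)$ for every program $\Delta$.

Since undefined counts as not satisfied, these are the *weak* equilibrium models of Eiter and Kiesel. Example 2 shows that the characterisation fails for their *strong* ones.

## 3 Strong Equivalence

Let $\Pi_1,\Pi_2$ be programs and let $P$ be the set of predicates occurring in them.

**Definition 4 (Test Contexts).** Let $C$ consist of the choice rules
$$p(\vec X)\leftarrow 1=_{\mathbb B}\neg\neg p(\vec X)\qquad(p\in P),$$
where $\vec X$ are distinct new variables ranging over the domain. For a condition $h$, let $C[h]$ result from $C$ by adding $h$ to every body. For an instance $\rho$ with head $h$ and positive body $b_1,\dots,b_m$, let
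$$\Delta_\rho=\{b_1\leftarrow,\ \dots,\ b_m\leftarrow\}\ \cup\ C[h].$$
The *test contexts* are $C$ and the programs $\Delta_\rho$, for the instances $\rho$ of rules in $\Pi_1\cup\Pi_2$.

These are programs because ASP(𝒜𝒞) allows the same conditions in heads and in bodies.¹ They mention only predicates from $P$, and they are finite if $P$ is.

**Lemma 5 (Switch).** *Let $H\subseteq T$ be sets of atoms over $P$. Then $(H,T)\models C$ iff $H=T$. Moreover, $(H,T)\models C[h]$ iff $H=T$ or $(H,T)\not\models h$.*

*Proof.* The constraint $1=_{\mathbb B}\neg\neg a$ holds in $(J,T)$ iff $a\in T$. So for the instance with head $a$, implication (1) is trivial when $J=T$. When $J=H$, it says that $a\in T$ implies $a\in H$, in the case of $C[h]$ under the premise $(H,T)\models h$. ∎

**Theorem 6 (Strong Equivalence).** *Under the semantics of Section 2, the following are equivalent for any programs $\Pi_1,\Pi_2$:*

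*(a) $\Pi_1$ and $\Pi_2$ have the same HT-models;*

*(b) $\Pi_1$ and $\Pi_2$ are strongly equivalent;*

*(c) $EQ(\Pi_1\cup\Delta)=EQ(\Pi_2\cup\Delta)$ for every test context $\Delta$.*

*In particular, finite programs with different HT-models are separated by a finite context without auxiliary predicates.*

*Proof.* The HT-models of a union are the common HT-models of its parts, and they determine its equilibrium models. Thus (a) implies (b), which trivially implies (c).

Assume (c), and suppose by symmetry that $(H,T)\models\Pi_1$ but $(H,T)\not\models\Pi_2$. We may discard all atoms that are not over $P$.

*Step 1.* By persistence and Lemma 5, $T\in EQ(\Pi_1\cup C)=EQ(\Pi_2\cup C)$. Hence $(T,T)\models\Pi_2$, and so $H\neq T$.

*Step 2.* Let $\rho$ be an instance of a rule of $\Pi_2$ that $(H,T)$ violates. By Step 1, implication (1) fails for $J=H$, that is,
$$(H,T)\models b_i\ \text{ for all } i,\qquad (T,T)\not\models c_j\ \text{ for all } j,\qquad (H,T)\not\models h.$$
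By Lemma 5, $(H,T)\models\Delta_\rho$. Therefore $T\notin EQ(\Pi_1\cup\Delta_\rho)$.

*Step 3.* By Step 1 and persistence, $(T,T)\models\Pi_2\cup\Delta_\rho$. Any HT-model $(J,T)$ of this program satisfies the facts $b_i$. It thus satisfies $h$, by $\rho$, and so $J=T$ by Lemma 5. Therefore $T\in EQ(\Pi_2\cup\Delta_\rho)$, which contradicts (c). ∎

**Example 1 (Shifting).** Let $N$ consist of $n(0)\leftarrow$ and $n(Y)\leftarrow n(X),\,Y=_{\mathbb N}X+1$, and let
$$\begin{aligned}
\Pi_1&=N\cup\{p(X)\leftarrow n(X),\neg q(X);\quad q(X)\leftarrow n(X),\neg p(X)\},\\
\Pi_2&=N\cup\{1=_{\mathbb B}p(X)+q(X)\leftarrow n(X)\}.
\end{aligned}$$
Take $H=\{n(i)\mid i\geq0\}\cup\{p(i)\mid i\geq1\}$ and $T=H\cup\{p(0),q(0)\}$. Then $(H,T)$ satisfies $\Pi_1$ and violates the last rule of $\Pi_2$ at $X=0$. The classical construction would list the infinitely many atoms of $H$. Our context is the fact $n(0)\leftarrow$ together with the three rules
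$$s(X)\leftarrow 1=_{\mathbb B}\neg\neg s(X),\ \ 1=_{\mathbb B}p(0)+q(0)\qquad(s\in\{n,p,q\}).$$

¹ Copied variables keep their sorts. Eiter and Kiesel additionally require that the sort of a variable be visible from its occurrences in the rule. To meet this literally, add $e_\oplus=_{\mathcal R}\bot*Y$ to the body for each copied variable $Y$ and each semiring $\mathcal R$ in its sort, where $e_\oplus$ is the zero of $\mathcal R$. This constraint is always true, keeps $Y$ local and preserves safety.

## 4 Language Aspects

Theorem 6 does not depend on this section, in which we vary the admissible contexts and the semantics.

**Safety.** A rule without global variables is *safe* if each of its weighted formulas is syntactically domain independent in the sense of Eiter and Kiesel. Their grammar for such formulas admits atoms and is closed under $\neg\neg$, under $-$, and under sums of formulas in the same variables. It is also closed under multiplication by any formula that has no further variables. The formulas in an instance of a safe rule are again of this kind.

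The choice rules in $C$ are not safe, and neither are the guessing rules of Eiter and Kiesel's finite context. Subtraction removes this defect.

**Corollary 7 (Safe Contexts).** *Suppose that $\mathbb Z$ is among the semirings. Then finite safe programs with different HT-models are separated by a finite safe context without auxiliary predicates.*

*Proof.* In Definition 4, replace $C$ by the program $C_{\mathbb Z}$ of the facts
$$0=_{\mathbb Z}\neg\neg p(\vec X)+-p(\vec X)\ \leftarrow\qquad(p\in P).$$
The test contexts now have no global variables and are safe. At $(J,T)$, the summand for a tuple $\vec d$ is $1$ if $p(\vec d)\in T\setminus J$, and $0$ otherwise. So the sum is $0$ if there is no such tuple, and it is positive or undefined if there is one. Hence Lemma 5 holds for $C_{\mathbb Z}$. The proof of Theorem 6 uses nothing else about $C$. ∎

**Undefined values.** For a *strong* equilibrium model $T$, the program must be defined and false at every $(H,T)$ with $H\subsetneq T$. Eiter and Kiesel do not say to which variant their theorem refers, but it can only be the weak one.

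**Example 2 (Strong Equilibrium Models).** Let $P=\{p\}$ with $p$ unary. The programs $C$ and $C_{\mathbb Z}$ have the same HT-models. The set $T=\{p(i)\mid i\in\mathbb Z\}$ is a strong equilibrium model of $C$, which contains no sums. It is not one of $C_{\mathbb Z}$, whose sum is undefined at $(\emptyset,T)$.

One might also let an undefined value invalidate the entire rule in which it occurs, rather than just its constraint. Proposition 8 below covers this reading.

**Domain independence.** A program is *domain independent* if its satisfaction by $(H,T)$ does not depend on the signature over which it is evaluated. By Lemma 5, the test contexts have this property whenever the conditions they copy do. However, a domain independent program can contain a domain dependent constraint, for instance in a tautological rule. If only domain independent contexts are admitted, we should then avoid copying constraints. Both this case and the previous reading are handled by guarding $C$ with atoms.

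**Proposition 8 (Contexts without Sums).** *Let satisfaction of rules be defined in any way that is persistent, depends only on the atoms over the predicates of the rule, and agrees with (1) on rules without local variables. Then programs with different HT-models are separated by a domain independent context. This context can be chosen finite if $P$ is finite and each $p\in P$ has a fresh copy $p'$.*

*Proof.* Take $(H,T)$ as in the proof of Theorem 6. Unless $C$ separates the programs, Step 1 gives $(T,T)\models\Pi_2$ and $H\neq T$. In Steps 2 and 3, use the facts of $H$ together with $C[a]$ for all $a\in T\setminus H$. The pair $(H,T)$ satisfies this context. If $(J,T)$ satisfies it and $\Pi_2$, then $H\subsetneq J$, so some guard $a$ holds and $J=T$.

For the finite version, take the following rules for all $p,q\in P$:
$$p'(\vec X)\leftarrow 1=_{\mathbb B}\neg\neg p'(\vec X),\qquad p(\vec X)\leftarrow p'(\vec X),$$
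$$p(\vec X)\leftarrow 1=_{\mathbb B}\neg\neg p(\vec X),\ q(\vec Y),\ \neg q'(\vec Y).$$
Let $H'$ be the primed copy of $H$. The pair $(H\cup H',T\cup H')$ satisfies $\Pi_1$ and these rules, since no guard $q(\vec d),\neg q'(\vec d)$ holds at its here-world. If $(J,T\cup H')$ satisfies $\Pi_2$ and these rules, then $H\cup H'\subsetneq J$. So some guard holds and $J=T\cup H'$. Thus $T\cup H'$ is an equilibrium model of the extension of $\Pi_2$, but not of the extension of $\Pi_1$.

All contexts used are domain independent: an instance that assigns to a variable an element not occurring in the interpretation has a false body. ∎

## 5 Computational Complexity

Eiter and Kiesel prove that satisfiability and strong equivalence of safe programs are undecidable (part of their Theorem 23). They use recursive programs that generate all products of given matrices, or all natural numbers. One fact suffices. As in their appendix, we rely on the theorem of Matiyasevich (1970): no algorithm decides whether a given multivariate polynomial with integer coefficients has an integer root.

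**Proposition 9 (Undecidability).** *Satisfiability and strong equivalence are undecidable for safe programs that consist of one fact over $\mathbb Z$.*

*Proof.* Read a polynomial $f(\vec X)$ as a weighted formula over $\mathbb Z$. Weighted negation gives $\neg f(\vec d)$ the value $1$ if $f(\vec d)=0$, and the value $0$ otherwise. Let $\Pi_f$ consist of the safe fact
$$1=_{\mathbb Z}p(\vec X)*\neg f(\vec X)\leftarrow.$$
If $\vec d$ is a root of $f$, then $\{p(\vec d)\}\in EQ(\Pi_f)$. If there is no root, every summand is $0$ and $\Pi_f$ has no HT-model. So $\Pi_f$ has an equilibrium model iff $f$ has a root, and it is strongly equivalent to $\{1=_{\mathbb Z}0\leftarrow\}$ iff $f$ has none. ∎

We do not revisit their bounds for model checking.

## 6 Related Work & Conclusion

The table compares the separating contexts for finite programs with $n$ predicates. Here $m$ is the number of positive body conditions of the violated instance.

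| Proof | Context describes | Rules | Auxiliary predicates |
|---|---|---|---|
| Eiter and Kiesel, main text | the pair $(H,T)$ | possibly infinitely many | none |
| Eiter and Kiesel, appendix | a guess of $(H,T)$ | $2n^2+2n$ | $n^2+n$ |
| Theorem 6 | one rule instance | at most $n+m$ | none |

The following works are closest to ours.

- **Propositional programs.** The overall plan, first to settle $(T,T)$ and then to separate $H$ from $T$, is due to Lifschitz et al. (2001). Their context consists of the facts of $H$ and all rules $a\leftarrow b$ with $a,b\in T\setminus H$. Cabalar et al. (2025) reuse it for ASP with constraints, and Charalambidis et al. (2026) lift it to higher-order programs by means of definability theorems. If infinite contexts are accepted, that argument is about as short as ours. Our saving is that one argument of this length now proves the finite form too.

- **First-order formulas.** Lifschitz et al. (2007), and also Ferraris et al. (2011), use excluded middle for all predicates as a context. They also use it as the consequent of an implication whose antecedent is built from the theories being compared. Step 1 and the idea of a conditional choice come from there. Such a nested implication is not an 𝒜𝒞-rule. Our addition is that the facts $b_i$ and the single guard $h$ can take its place. We are not aware of an earlier use of $\Delta_\rho$.

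- **Saturation.** Letting a derived condition force every atom to hold resembles the saturation technique of Eiter and Gottlob (1995). Here, saturation stops at $T$.

- **ASP(𝒜𝒞).** The encoding of choice by $1=_{\mathbb B}\neg\neg p(\vec X)$ is taken from the appendix of Eiter and Kiesel (2020). Proposition 8 is a variation on their two constructions, in which the `repair` predicates remain and the `fill` predicates are dropped. Their sketches leave implicit the case $(T,T)\not\models\Pi_2$, which is our Step 1.

**Summary & Outlook.** A single violated rule instance determines a separating context, so the characterisation of strong equivalence needs neither an encoding of models nor auxiliary predicates. The argument relies on persistence, on choice rules, and on being able to move conditions between heads and bodies. It would be interesting to know whether finite safe contexts without auxiliary predicates suffice for safe programs when no semiring with subtraction is available.
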